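\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Pow}{Pow}
\DeclareMathOperator{\TV}{TV}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}

\title{Efficient Testing of a Location Shift\\ under Known, Heavy-Tailed Propensity Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much power is available for testing a location shift among the treated when the propensity score is known and the treatment odds, given the untreated outcome, have a power tail of index $\gamma\in(0,1)$. Tests must hold their level over the whole nonparametric null hypothesis. The answer parallels the classical theory, with the exponent $2$ replaced by $p=1+1/\gamma$. Under uniform bounds on the conditional law of the odds, and for every outcome density, the required sample size is of the order of the reciprocal of a one-sided Hellinger-type divergence of order $p$. Suppose further that the tail is asymptotically Pareto, that extreme odds go with extreme outcomes, and that the outcome score has a finite $p$-th moment. We then obtain the exact local power envelope at every fixed level. It is the value of a Poisson testing problem, and depends on the distribution only through $\gamma$ and a one-sided Fisher information of order $p$. This yields the exact efficiency of tests based on a quantile effect. In one direction it is zero. In the other, for a logistic outcome in a simple design, the median has efficiency $(p+1)/2^p$ in place of the classical $3/4$. We also give a finite-sample confidence set without tuning parameters, which attains the optimal sample size up to logarithmic factors under a piecewise monotonicity condition.
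\end{abstract}

\noindent{\it Key words:} Quantile effects, limited overlap, power envelope, generalized Fisher information.

\section{Introduction}

Observational studies of spending often combine two difficulties. The outcome has heavy tails, and the units with the largest outcomes are almost certain to be treated. \citet{diaz} met both in a study of advertisers. He developed an efficient targeted maximum likelihood estimator of a quantile, and proposed the effect on the median among the treated as a statistic for testing whether treatment shifts the outcome distribution. In his simulation with $5{,}000$ units, this raised the power from $0.65$ for the mean to $0.94$.

We ask how much further such gains can go. In a randomized experiment the limit is set by the Fisher information of the outcome density. Inverse probability weights with infinite variance put the problem outside that theory. Passing from the mean to a quantile removes the influence of large outcomes but not that of large weights, and weighted estimators then have slow rates and non-Gaussian limits. The literature describes these limits for particular estimators. To our knowledge it offers no exact bound against which a procedure could be called efficient.

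We provide such a bound for the location-shift hypothesis when the propensity score is known. Let $f$ be the density of the untreated outcome among the treated. Suppose that, given the outcome $y$, the treatment odds have scale $\sigma(y)$ and tail index $\gamma<1$, and put $p=1+1/\gamma$. Under the conditions of Theorem~\ref{th:env}, the best attainable power against a small shift $\beta$ is asymptotically a fixed function of
\begin{equation}\label{eq:J}
n\Pr(T=1)\,|\beta|^pJ_\pm,\qquad J_\pm=\int\left(\pm\frac{f'}{f}\right)_+^p\frac f\sigma ,
\end{equation}
where the sign is that of $\beta$. The best test of a quantile effect has the same power function with another constant in place of $J_\pm$. Relative efficiencies therefore exist in Pitman's sense, although the likelihood ratios have Poisson limits. The optimal estimating function is $(\pm f'/f)_+^{1/\gamma}/\sigma$, which is a power of one half of the usual score.

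The gain over the median can be large. We give an example with a gamma regression for the outcome and a logistic propensity score. In it, the smallest detectable positive and negative shifts have orders $n^{-1/3}$ and $n^{-1/4}$. A valid test of the effect on any fixed quantile needs shifts of order at least $n^{-1/4}$ and $n^{-1/13}$, respectively.

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:not} states the problem and the assumptions. Section~\ref{sec:main} contains the bounds and the confidence set. Section~\ref{sec:case} evaluates them in two designs, and Section~\ref{sec:end} discusses their limitations. Proofs are in the appendix.

\section{Related Work}\label{sec:lit}

\citet{firpo}, \citet{diaz} and \citet{kallus} construct efficient estimators of quantile effects in the $\sqrt n$ regime. \citet{athey} study the constant quantile effect in completely randomized experiments, and attain the bound given by the ordinary Fisher information. Theorem~\ref{th:env} is a counterpart of that bound for heavy-tailed weights.

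\citet{khan} show that limited overlap can rule out $\sqrt n$ rates. \citet{ma} and \citet{heiler} obtain non-Gaussian limits for weighted estimators of a mean. The closest work is that of \citet{avella}, who show that a truncated weighted quantile estimator has an infinitely divisible limit. Their rate is $n^{-1/p}$, with $p$ computed from the marginal tail of the weights. Our bounds concern all tests, and use the tail given the outcome. Those authors assume that the outcome distribution has a proper limit as the weight grows. Theorem~\ref{th:rate} allows this, whereas our exact constants concern the opposite case, in which the outcome becomes extreme with the weight. \citet{armstrong} derive optimal intervals without overlap in a different setting, that of a Gaussian regression with a known smoothness bound.

Higher moments of the score go back to the moment bounds of \citet{barankin}, and were studied as generalized Fisher informations by \citet{vajda}. Here the order is dictated by the weights, and the quantity governs the power of tests. The role of the Hellinger distance in ordinary location problems is classical \citep{lecam73,ih}.

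We borrow several tools. Altering rarely observed outcomes is the device of \citet{bahadur}. Tests that multiply nonnegative factors are used by \citet{waudby}, and with importance weights by \citet{kara}. The tilt in the proof of Lemma~\ref{lem:Pi}(b) is that of \citet{honda}. Combining tests by intersection and union follows \citet{berger}. \citet{compton} use counts in intervals to attain two-point rates in location estimation. The main new step is a reduction of the infinitely many constraints of the null hypothesis to a single one, which rests on the scale invariance of a Pareto tail.

\section{Notation and Testing Problem}\label{sec:not}

We observe $n$ independent copies of $Z=(X,T,Y)$, where $X$ is a covariate vector, $T$ is a binary treatment and $Y=Y_T$ is the outcome. The untreated outcome $Y_0$ is independent of $T$ given $X$. The propensity score $e(x)=\Pr(T=1\mid X=x)$ is known and lies in $(0,1)$, and $w=e/(1-e)$ denotes the odds. We write $Pk=\int k\,dP$ and $\rho=P(T=1)$.

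Let $\mu$ be the law of $(X,Y_0)$ given $T=1$, with covariate marginal $\mu_X$ and conditional laws $\mu(\cdot\mid x)$ and $\mu(\cdot\mid y)$. It is identified by
\begin{equation}\label{eq:id}
P(T=0,\ X\in dx,\ Y\in dy)=\rho\,w(x)^{-1}\mu(dx,dy).
\end{equation}
Let $f$ and $F$ be the density and distribution of $Y_0$ under $\mu$, and let $g$ be the density of $Y$ given $T=1$. The location-shift hypothesis is $g=f(\cdot-\beta)$. Throughout, $\mu$ and the law of $(X,T)$ are fixed, and $P_\beta$ is any law with these components and with shift $\beta$. The dependence of the treated outcome on $X$ is unrestricted.

The null hypothesis $\HH$ consists of all laws $Q$ with propensity score $e$ under which $Y_1$ and $Y_0$ have the same distribution among the treated. With $W=(1-T)w(X)-T$, this says that
\begin{equation}\label{eq:null}
Q\{W\phi(Y)\}=0\quad\text{for every bounded }\phi .
\end{equation}
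The larger hypothesis $\HH_q$ asks only that the two distributions have the same $q$-th quantile. For a level $\alpha\in(0,1)$, the power envelope is
\[
\Pow_n(P,\HH)=\sup\Big\{P^n\psi:\ 0\le\psi\le1,\ \sup_{Q\in\HH}Q^n\psi\le\alpha\Big\},
\]
and $\Pow_n(P,\HH_q)$ is defined likewise. Subtracting $b$ from the treated outcomes turns a test of $\beta=b$ into a test of $\HH$. Bounds on the envelope are therefore also bounds on the accuracy of uniformly valid confidence sets for $\beta$.

Fix $\gamma\in(0,1)$ and $p=1+1/\gamma$. We use the following assumptions, in which $K\ge1$ is a constant and $\sigma\ge1/K$ is a finite measurable function.
\begin{enumerate}[(i)]
\item For $F$-almost every $y$ and all $t\ge1$,
\[
K^{-1}t^{-\gamma}\le\mu\{w>t\sigma(y)\mid y\}\le Kt^{-\gamma},\qquad E_\mu\{\sigma(y)/w\mid y\}\le K .
\]
\item For $F$-almost every $y$, $t^\gamma\mu\{w>t\sigma(y)\mid y\}\to1$ as $t\to\infty$.
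\item For every $M$, $\sup_{x:\,w(x)>t}\mu\{\sigma(Y_0)\le M\mid x\}\to0$ as $t\to\infty$.
\end{enumerate}
The upper tail bound in (i) holds trivially for $t<1$ as well. Assumption (i) implies that the weights $(1-T)w$ have infinite variance. When $\sigma$ increases to infinity, (iii) says that units with extreme odds tend to have large outcomes. This idealizes the association reported by \citet{diaz}; we make no claim about the tail index in his data.

The limiting power will be expressed through a Poisson problem. Let $\nu(dv)=\gamma v^{-2-\gamma}dv$ on $(0,\infty)$. For a grid $\GG=\{v_0<\dots<v_l\}$ of positive numbers, put
\[
\nu_j=\nu(v_{j-1},v_j],\qquad m_j=\int_{v_{j-1}}^{v_j}v\,\nu(dv)=v_{j-1}^{-\gamma}-v_j^{-\gamma}.
\]
Observe independent Poisson counts $N_j$ with means $c_j\nu_j$, where $c_j>0$. For $\eta\ge0$, consider testing
\begin{equation}\label{eq:pois}
\sum_jm_j(1-c_j)\ge\eta\qquad\text{against}\qquad c_1=\dots=c_l=1 .
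\end{equation}
Let $\Pi_\GG(\eta)$ be the supremum of the power over tests of level $\alpha$, which is $1$ if the null set is empty. Define
\[
\Pi(\eta)=\inf_\GG\Pi_\GG(\eta).
\]
This function depends only on $\gamma$ and $\alpha$. It takes the place of the normal power curve $\Phi(\eta-z_\alpha)$.

\begin{lemma}[The Limiting Power Curve]\label{lem:Pi}
Let $B=\pi\gamma/\sin(\pi\gamma)$.
\begin{enumerate}[(a)]
\item $\Pi$ is continuous and nondecreasing, $\Pi(0)=\alpha$, and $\Pi(\eta)\to1$ as $\eta\to\infty$.
\item Let $\alpha\to0$ and $\eta^p/\log(1/\alpha)\to x\in(0,\infty)$. Then $\Pi(\eta)\to1$ if $x>pB^{1/\gamma}$, and $\Pi(\eta)\to0$ if $x<pB^{1/\gamma}$.
\end{enumerate}
\end{lemma}

\section{Power Envelopes}\label{sec:main}

Our first result holds at every sample size and needs no smoothness. For a density $g$, let $r=(1-g/f)_+$, with $r=0$ where $f=0$, and define
\[
\Delta(g)=\int r^p\,\frac f\sigma .
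\]
For constant $\sigma$ this is of the order of $\int(f^{1/p}-g^{1/p})_+^p$.

\begin{theorem}[Optimal Sample Size]\label{th:rate}
Assume (i), and let the treated outcome have any density $g$ under $P$. With $c=(1-\gamma)(2K)^{-1/\gamma}/48$,
\[
1-\alpha^{-1}\exp\{-c\,n\rho\Delta(g)\}\ \le\ \Pow_n(P,\HH)\ \le\ \alpha+K^pn\rho\Delta(g).
\]
\end{theorem}

At a fixed level and power, the required sample size thus has order $1/\{\rho\Delta(g)\}$. The next theorem replaces the unmatched constants by an exact limit.

\begin{theorem}[Exact Local Power Envelope]\label{th:env}
Assume (i)--(iii). Let $f$ be absolutely continuous on $\mathbb R$ with $\int|f'/f|^pf<\infty$, and define $J_\pm$ by \eqref{eq:J}. For $h\neq0$ and $\beta_n=h(n\rho)^{-1/p}$,
\[
\Pow_n(P_{\beta_n},\HH)\to\Pi\big(|h|J_\pm^{1/p}\big),
\]
where the sign is that of $h$. This limit also bounds the limiting power of all tests with $\limsup_n\sup_{Q\in\HH}Q^n\psi_n\le\alpha$.
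\end{theorem}

The bound covers tests that use the covariates in any way, including through an outcome model. The tests that attain it use the covariates only through the odds of the controls. Under these assumptions, augmentation and targeting therefore cannot raise the envelope. By Lemma~\ref{lem:Pi}(b), letting first $\beta$ and then $\alpha$ tend to zero, the required expected number of treated units is asymptotic to
\[
p\left(\frac{\pi\gamma}{\sin\pi\gamma}\right)^{1/\gamma}\frac{\log(1/\alpha)}{|\beta|^pJ_\pm}.
\]

The reason that one number suffices is as follows. A test may retain a single equation from \eqref{eq:null}, with $\phi\ge0$. The large values of $w\phi(Y)$ among controls then lead to problem \eqref{eq:pois}, with
\[
\eta=h\int\phi f'\Big/\Big(\int\phi^{1+\gamma}\sigma^\gamma f\Big)^{1/(1+\gamma)} .
\]
By H\"older's inequality, this is largest for $\phi\propto(hf'/f)_+^{1/\gamma}/\sigma$. Conversely, reweight $\mu$ by a function of the large values of $w\phi(Y)$. Since the tail is Pareto, the mass removed at $y$ is asymptotically proportional to $(\phi\sigma)^\gamma f$, whichever function is used. For the optimal $\phi$ this is proportional to $(hf')_+$, which is the mass that has to be removed to undo the shift. Assumption (iii) lets us put that mass back undetectably. Every null distribution of the Poisson problem thus lifts to $\HH$, and we never need to find a least favorable one.

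\subsection{Tests Based on a Quantile Effect}

Let $\theta$ be the $q$-th quantile of $F$, $0<q<1$, and put
\[
J_{q,+}=f(\theta)^p\Big(\int_{-\infty}^\theta\sigma^\gamma f\Big)^{-1/\gamma},\qquad
J_{q,-}=f(\theta)^p\Big(\int_\theta^\infty\sigma^\gamma f\Big)^{-1/\gamma},
\]
with the value zero when the integral diverges.

\begin{theorem}[Envelope for a Quantile Effect]\label{th:q}
Assume (i)--(iii). Suppose that, near $\theta$, $f$ is continuous and positive and $\sigma$ is bounded. For $h\ne0$ and $\beta_n=h(n\rho)^{-1/p}$,
\[
\Pow_n(P_{\beta_n},\HH_q)\to\Pi\big(|h|J_{q,\pm}^{1/p}\big),
\]
where the sign is that of $h$. At least one of $J_{q,+}$ and $J_{q,-}$ is zero.
\end{theorem}

When both theorems apply, H\"older's inequality gives $J_{q,\pm}\le J_\pm$. The best quantile test with $n$ observations has the limiting power of the best shift test with $nJ_{q,\pm}/J_\pm$ observations. We call $J_{q,\pm}/J_\pm$ the efficiency of the quantile. It does not depend on $\alpha$ or $|h|$.

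\subsection{A Confidence Set Without Tuning Parameters}

The tests that attain an envelope may depend on the alternative. The following procedure uses only the data and the odds. Let $n\ge2$.
\begin{enumerate}
\item \textit{Remove the shift.} For a candidate value $b$, put $Y_i^b=Y_i-bT_i$.
\item \textit{Scan.} For $j,k\le n/2$ and $1\le l\le n$, compute
\[
E_{jkl}(b)=\prod_{i>n/2}\Big[1+2^{-l}W_i\,1\{Y_j^b\le Y_i^b\le Y_k^b\}\Big].
\]
\item \textit{Invert.} Report $\hat C=\{b:\max_{j,k,l}E_{jkl}(b)<n^3/\alpha\}$.
\end{enumerate}

\begin{theorem}[Coverage and Accuracy of $\hat C$]\label{th:ci}
Under every law with propensity score $e$ that satisfies the location-shift hypothesis, $\hat C$ covers $\beta$ with probability at least $1-\alpha$.

Now assume (i). Let $\ell=\log(n^3/\alpha)$, $g=f(\cdot-\beta+b)$ and $r=(1-g/f)_+$. There is a constant $C=C(\gamma,K)$ such that $P_\beta^n(b\in\hat C)\le\alpha$ in each of the following cases.
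\begin{enumerate}[(a)]
\item On some interval $I$ we have $r\ge r_0$ and $\sigma\le\sigma_0$, where $n\rho F(I)r_0^p/\sigma_0\ge C\ell$.
\item The line can be split into $m$ intervals on which $r$ and $\sigma$ are monotone, and $n\rho\Delta(g)\ge Cm\ell^3$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{th:rate}, case (b) is within a factor of order $m\ell^3$ of the sample size that any valid confidence set needs. If $f$ is log-concave and $\sigma$ is monotone, for instance, we may take $m=3$.

\section{Case Studies}\label{sec:case}

In each design we specify $\mu$ and $w$. These determine the law of $(X,T)$ through \eqref{eq:id}, with $\rho=(1+\int w^{-1}d\mu)^{-1}$.

\subsection{Efficiency of the Median}

Let $f$ be symmetric about zero and unimodal, and let it satisfy the condition of Theorem~\ref{th:env}. Let $\sigma\ge1$ be continuous, equal to one on $(-\infty,0]$, and such that $\int\sigma^\gamma f=\infty$. Take $w(X)=X=\sigma(Y_0)\zeta$, where $\zeta$ is independent of $Y_0$ and $\mu(\zeta>t)=t^{-\gamma}$ for $t\ge1$. Assumptions (i) and (ii) hold with $K=1$. Given $X=x$, the outcome has density proportional to $\sigma^\gamma f\,1\{\sigma\le x\}$, so (iii) holds too.

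Against negative shifts the median has efficiency zero. Against positive shifts, since $2f(0)=\int|f'|$,
\[
\frac{J_{1/2,+}}{J_+}=\frac{\big(\int|f'/f|\,f\big)^p}{\int|f'/f|^pf}.
\]
For a logistic outcome $|f'/f|$ is uniform on $(0,1)$, and the ratio is $(p+1)/2^p$. Table~\ref{tab} gives further values. As $\gamma\uparrow1$ they approach the textbook efficiencies of the median. As $\gamma\downarrow0$ they tend to zero exponentially in $p$, unless $|f'/f|$ is constant.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Outcome & $\gamma\uparrow1$ & $\gamma=1/2$ & $\gamma=1/4$\\\hline
Laplace & $1$ & $1$ & $1$\\
Cauchy & $8/\pi^2\approx0.81$ & $6/\pi^2\approx0.61$ & $30/\pi^4\approx0.31$\\
Logistic & $3/4$ & $1/2$ & $3/16$\\
Normal & $2/\pi\approx0.64$ & $1/\pi\approx0.32$ & $1/(2\pi^2)\approx0.05$\\\hline
\end{tabular}
\caption{Efficiency of the best median test against positive shifts.}\label{tab}
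\end{table}

\subsection{A Gamma Regression for Spending}\label{sec:gamma}

Among the treated, let customer size satisfy $\mu(X>x)=x^{-a}$ for $x\ge1$, where $a>0$. Given $X$, let $Y_0$ be gamma with shape $k\ge1$ and scale $X$. Let $w(x)=x^d$ with $d>a+k$, which is a logistic regression on $\log x$. The outcome has a Pareto tail, and larger customers are more often treated. Appendix~\ref{app:ex} verifies (i)--(iii) with $\gamma=(a+k)/d$. For $k\ne p$ it gives the following orders for the smallest detectable shift.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $\beta>0$ & $\beta<0$\\\hline
Best test of $\HH$ & $n^{-1/\min(k,p)}$ & $n^{-1/p}$\\
Best test of $\HH_q$, any fixed $q$ & $n^{-1/p}$ & at least $n^{-a/(a+d)}$\\\hline
\end{tabular}
\end{center}
The rates quoted in the introduction correspond to $(a,k,d)=(1,3,12)$, for which $p=4$. The ordinary Fisher information of $f$ is finite in this case, so in a randomized experiment without covariates the median would lose only a constant factor. The information of order $p$ is infinite, and the median loses a power of $n$.

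\section{Concluding Remarks}\label{sec:end}

Knowledge of the propensity score only strengthens our limits on power, but it is a restriction for the procedures. It can be relaxed somewhat. All our tests use nonnegative functions of the outcome, so they stay valid when $w$ is replaced by a lower bound $\hat w$. If $\hat w\ge(1-\epsilon_n)w$ with $\epsilon_n=o(n^{-1/p})$, the limits in the proof of Lemma~\ref{lem:att} are unchanged and the envelopes are still attained. We have not treated general estimates of $e$.

Three other limitations remain. We have no closed form for $\Pi$ at a fixed level, although each $\Pi_\GG$ is a finite-dimensional problem of the kind studied by \citet{emw}. We have not shown that one data-driven test attains the exact envelope. Finally, without (iii), Theorem~\ref{th:rate} still gives the order of the sample size, but we do not determine the constant.

\appendix
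\section{Proofs}

\subsection{Lemma~\ref{lem:Pi}}
\begin{proof}
The null set in \eqref{eq:pois} shrinks as $\eta$ grows, and it contains the alternative when $\eta=0$. Hence $\Pi$ is nondecreasing and $\Pi(0)=\alpha$. Adding points to a grid cannot increase $\Pi_\GG$. Indeed, the old counts are sufficient for the vectors $c$ that are constant on the old cells and equal to one elsewhere.

For continuity, let $0\le\eta'<\eta\le M$ and $\epsilon=\eta-\eta'$. Choose $t$ with $t^{-\gamma}-(2t)^{-\gamma}=M+1$, and let $\GG$ be any grid containing $t$ and $2t$. Put $\kappa=(1+\epsilon)^{-1/(1+\gamma)}$. The grid $\kappa\GG$ has coefficients $(1+\epsilon)\nu_j$ and $\kappa(1+\epsilon)m_j$. Given counts on $\GG$, add an independent Poisson variable of mean $\epsilon\nu_j$ to each cell outside $(t,2t]$, and regard the result as counts on $\kappa\GG$. A vector that is null for $\eta'$ is mapped to one for which the sum in \eqref{eq:pois} is at least
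\[
\kappa\{\eta'+\epsilon(M+1)\}\ge\frac{\eta+\epsilon\eta}{1+\epsilon}=\eta .
\]
The alternative is mapped to within $\epsilon\nu(t,2t]$ in total variation of the alternative on $\kappa\GG$. Therefore $\Pi_\GG(\eta')\ge\Pi(\eta)-\epsilon\nu(t,2t]$. Taking the infimum over $\GG$ shows that $\Pi$ is Lipschitz on $[0,M]$.

Next let $\bar v_j=m_j/\nu_j$ and $H(x)=x-\log(1+x)$. The beta integral, followed by integration in $\lambda$, gives
\[
\int\frac{\lambda v^2}{1+\lambda v}\,\nu(dv)=B\lambda^\gamma,\qquad\int H(\lambda v)\,\nu(dv)=\frac{B\lambda^{1+\gamma}}{1+\gamma}.
\]
Choose $\lambda$ with $B\lambda^\gamma=\eta$, and put $\Lambda=\lambda\eta/p=\eta^p/(pB^{1/\gamma})$. On any grid, let
\[
S=\lambda\eta+\sum_j\{N_j\log(1+\lambda\bar v_j)-\lambda m_j\}.
\]
Under the null, $Ee^S=\exp\{\lambda\eta-\lambda\sum_jm_j(1-c_j)\}\le1$, so rejecting when $S\ge\log(1/\alpha)$ has level $\alpha$. Under the alternative, Jensen's inequality gives $ES=\lambda\eta-\sum_j\nu_jH(\lambda\bar v_j)\ge\Lambda$. Since $\log^2(1+x)\le2H(x)$ for $x\ge0$, the variance of $S$ is at most $2\Lambda/\gamma$. Chebyshev's inequality now proves the last claim of (a) and the first claim of (b).

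For the second claim of (b), let $\lambda'=(1+\epsilon)\lambda$ and $c_j=1/(1+\lambda'\bar v_j)$. Take grids with $v_0\to0$, $v_l\to\infty$ and $\max_jv_j/v_{j-1}\to1$. Then $\sum_jm_j(1-c_j)\to B\lambda'^\gamma>\eta$, so $c$ is eventually null. Consider the log-likelihood ratio of the alternative to $c$, under the alternative. Its mean tends to $\Lambda'=(1+\epsilon)^{1+\gamma}\Lambda$, and its variance is at most $2\Lambda'/\gamma$. Splitting according to whether it exceeds $(1+\epsilon)\Lambda'$ gives
\[
\Pi(\eta)\le\alpha e^{(1+\epsilon)\Lambda'}+\frac2{\gamma\epsilon^2\Lambda'} .
\]
This tends to zero if $x<pB^{1/\gamma}$ and $\epsilon$ is small.
\end{proof}

\subsection{Theorem~\ref{th:rate}}

For a law $\mu'$ with covariate marginal $\mu_X$, let $P[\mu']$ be obtained from $P$ by putting $\mu'$ in place of $\mu$ in \eqref{eq:id}. Only the conditional law of the control outcomes changes. If $\mu'$ has the outcome marginal of the treated units, then $P[\mu']\in\HH$.

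\begin{lemma}[Changing the Outcome Marginal]\label{lem:rep}
Let $\mu^*$ have covariate marginal $\mu_X$ and outcome density $f^*$, and let it satisfy (i) with constant $K_*$. For every density $g$ there is a law $\mu'$ with marginals $\mu_X$ and $g$ such that
\[
\TV(P[\mu^*],P[\mu'])\le\rho K_*^p\int(1-g/f^*)_+^p\,f^*/\sigma .
\]
\end{lemma}
\begin{proof}
At each $y$ we delete mass $u=(1-g/f^*)_+$ from $\mu^*(\cdot\mid y)$. If $0<u\le1/K_*$, delete it proportionally from the set $\{w>(K_*u)^{-1/\gamma}\sigma\}$, which has conditional probability at least $u$. The integral of $1/w$ over the deleted part is then at most $K_*^{1/\gamma}u^p/\sigma$. If $u>1/K_*$, delete it proportionally from the whole conditional law. The integral is then at most $K_*u/\sigma\le K_*^pu^p/\sigma$.

Let $\omega$ be the deleted measure. Its total mass is $\int(f^*-g)_+=\int(g-f^*)_+$, which we may assume is positive. Add the product of $\omega_X$ and the probability density proportional to $(g-f^*)_+$. The resulting law $\mu'$ has the required marginals. By \eqref{eq:id}, the deleted and the added parts each have observed probability $\rho\int w^{-1}d\omega$.
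\end{proof}

\begin{lemma}[A Product Test]\label{lem:prod}
Assume (i), and let $\lambda=(1-\gamma)/12$. If $0\le\phi\le\{r/(2K)\}^{1/\gamma}/\sigma$, then
\[
P\big[\{1+\lambda W\phi(Y)\}^{-1}\big]\le1-\frac{\lambda\rho}4\int\phi rf .
\]
\end{lemma}
\begin{proof}
Put $A=\rho\int\phi rf$ and $U=(1-T)\min(w\phi,1)-T\phi$. We have $\phi\le r\le1$, so $-1\le U\le W\phi$. By (i), $\mu(w\phi>v\mid y)\le rv^{-\gamma}/2$ for all $v>0$. Where $\phi>0$ we have $g=(1-r)f$. Hence
\begin{align*}
PU&\ge\rho\int\phi f\{r-\mu(w\phi>1\mid y)\}\ge A/2,\\
PU^2&\le\rho\int\phi f\big[E_\mu\{\min(w\phi,1)\mid y\}+\phi\big]\le\frac A{2(1-\gamma)}+A\le\frac{3A}{2(1-\gamma)} .
\end{align*}
Apply $(1+x)^{-1}\le1-x+2x^2$, valid for $x\ge-1/2$, to $x=\lambda U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Lemma~\ref{lem:rep} with $\mu^*=\mu$ gives $Q\in\HH$ with $\TV(P^n,Q^n)\le K^pn\rho\Delta(g)$, which proves the upper bound. For the lower bound take $\phi=\{r/(2K)\}^{1/\gamma}/\sigma$, and reject when $\prod_i\{1+\lambda W_i\phi(Y_i)\}\ge1/\alpha$. The product is positive and has mean one under $\HH$, so the test has level $\alpha$. Markov's inequality for the reciprocal of the product, together with Lemma~\ref{lem:prod}, bounds the probability of not rejecting.
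\end{proof}

\subsection{Theorem~\ref{th:env}}

Write $\delta=(n\rho)^{-1/p}$ and $\tau=\delta^{-1/\gamma}$. Then $n\rho\delta=\tau$, and $n/\tau^2\to0$ because $\gamma<1$. Let $\|\cdot\|$ be the norm of $L_p(f/\sigma)$. In this subsection, $P_n$ is any sequence of laws with the fixed $\mu$ and the fixed law of $(X,T)$.

Call a sequence of functions $\phi_n\ge0$ \emph{normalized} if it is uniformly bounded, converges almost everywhere to some $\phi$, and satisfies
\[
\int\phi^{1+\gamma}\sigma^\gamma f=1,\qquad\int\sup_n\phi_n^{1+\gamma}\sigma^\gamma f<\infty .
\]
For such a sequence put $V=w(X)\phi_n(Y)/\tau$. By (i) and (ii), for $v>0$,
\begin{equation}\label{eq:col}
\delta^{-1}\mu(V>v\mid y)\le K(\phi_n\sigma)^\gamma v^{-\gamma},\qquad\delta^{-1}\mu(V>v\mid y)\to(\phi\sigma)^\gamma v^{-\gamma}.
\end{equation}
By \eqref{eq:id} and dominated convergence,
\begin{equation}\label{eq:tail}
nP_n\{(1-T)V1(V>v)\}=\delta^{-1}\int\phi_n\,\mu(V>v\mid y)f\to v^{-\gamma}.
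\end{equation}
The left side is at most $\{K+o(1)\}v^{-\gamma}$, uniformly in $v$. Integration in $v$ gives
\begin{equation}\label{eq:var}
\limsup_n nP_n\{(1-T)V\min(V,v_0)\}\le Kv_0^{1-\gamma}/(1-\gamma).
\end{equation}
Given a grid, let $N_j$ be the number of controls with $v_{j-1}<V\le v_j$. Integrating $1/v$ against the measures whose tails appear in \eqref{eq:tail} shows that $EN_j\to\nu_j$. We use the inequality of \citet{lecam60}: the counts of $n$ independent draws in disjoint cells of probabilities $p_j$ are within $n(\sum_jp_j)^2$, in total variation, of independent Poisson counts with means $np_j$. It follows that $N=(N_j)$ converges in law to the alternative in \eqref{eq:pois}.

Let $s\ge0$ have $\|s\|=\eta\in(0,\infty)$, and let $\epsilon>0$. For large $M$, a multiple $s'$ of $s\,1\{s\le M,\sigma\le M\}$ satisfies $\|s'\|=\eta$ and $\|s-s'\|\le\epsilon$. Put
\begin{equation}\label{eq:phi}
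\phi=(s'/\eta)^{1/\gamma}/\sigma .
\end{equation}
The constant sequence $\phi$ is normalized, and $(\phi\sigma)^\gamma=s'/\eta$.

\begin{lemma}[Upper Bound on Power]\label{lem:conv}
Assume (i)--(iii). Let $g_n$ be densities such that $r_n=(1-g_n/f)_+$ satisfies $\|r_n/\delta-s\|\to0$ for some $s\in L_p(f/\sigma)$. Let $\psi_n$ have level $\alpha+o(1)$, uniformly over the laws $P_n[\mu']$ for which $\mu'$ has marginals $\mu_X$ and $g_n$. Then $\limsup_nP_n^n\psi_n\le\Pi(\|s\|)$.
\end{lemma}
\begin{proof}
Let $\eta=\|s\|$. If $\eta=0$, apply Lemma~\ref{lem:rep} to $\mu$. Otherwise, pass to a subsequence along which the power tends to its upper limit. Fix a grid $\GG$ and $\epsilon>0$, take $\phi$ from \eqref{eq:phi}, and let $A=\{y:\sigma(y)\le M\}$. Let $c$ be a null vector in \eqref{eq:pois}, and write $\eta_c=\sum_jm_j(1-c_j)\ge\eta$.

\smallskip\noindent\textit{Step 1: reweight the cells.}
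Let $R(x,y)=c_j$ when $v_{j-1}<V\le v_j$, and $R=1$ otherwise. Then $R\ne1$ only if $y\in A$ and $w(x)>t_n$, where $t_n=v_0\tau/\sup\phi$. By \eqref{eq:col}, $\int|1-R|\,d\mu=O(\delta)$ and
\[
u_n(y):=\delta^{-1}E_\mu(1-R\mid y)\to\eta_c\,s'(y)/\eta\ge s'(y)
\]
boundedly. Since $f/\sigma$ is integrable,
\begin{equation}\label{eq:ex1}
\limsup_n\|(r_n/\delta-u_n)_+\|\le\epsilon .
\end{equation}

\smallskip\noindent\textit{Step 2: restore the covariate marginal.}
For $w(x)>t_n$ put
\[
\xi(x,y)=E_\mu(1-R\mid x)\,\frac{1\{y\notin A\}}{\mu(Y_0\notin A\mid x)},
\]
and put $\xi=0$ otherwise. By (iii), $\xi$ is well defined for large $n$, and $\epsilon_n:=\sup|\xi|\to0$. The law $\mu^*=(R+\xi)\mu$ has covariate marginal $\mu_X$. Its outcome density is $f^*=f(1-\delta u_n+\bar\xi)$, where $\bar\xi(y)=E_\mu(\xi\mid y)$. We have $\int|\bar\xi|f\le\int|1-R|\,d\mu=O(\delta)$, and (i) gives $|\bar\xi|\le\epsilon_nK(\sigma/t_n)^\gamma$. Since $p-1=1/\gamma$,
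\begin{equation}\label{eq:ex2}
\|\bar\xi\|^p\le(K\epsilon_n)^{1/\gamma}\,t_n^{-1}\int|\bar\xi|f=o(\delta/\tau)=o(\delta^p).
\end{equation}

\smallskip\noindent\textit{Step 3: match the outcome marginal.}
For large $n$, $R+\xi$ lies between $1/C_c$ and $C_c$, where $C_c=\max_j\max(2,c_j,1/c_j)$. Thus $\mu^*$ satisfies (i) with constant $C_c^2K$, and $f^*\ge f/C_c$. Moreover,
\[
(f^*-g_n)_+/f\le(r_n-\delta u_n)_++|\bar\xi| .
\]
Combine Lemma~\ref{lem:rep} with \eqref{eq:ex1}, \eqref{eq:ex2} and $n\rho\delta^p=1$. This gives $\mu'$ with marginals $\mu_X$ and $g_n$ such that $\TV(P_n[\mu^*]^n,P_n[\mu']^n)\le C_c'\epsilon^p+o(1)$. The constant $C_c'$ depends only on $c$, $\gamma$ and $K$. Therefore
\begin{equation}\label{eq:lev}
\limsup_nP_n[\mu^*]^n\psi_n\le\alpha+C_c'\epsilon^p .
\end{equation}

\smallskip\noindent\textit{Step 4: compute the likelihood ratio.}
Since $\xi=0$ wherever $R\neq1$, the likelihood ratio of $P_n[\mu^*]^n$ to $P_n^n$ is
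\[
L_n=\prod_jc_j^{N_j}\prod_{i:\,T_i=0}\{1+\xi(X_i,Y_i)\}.
\]
Conditioning on $X$ gives
\begin{align*}
nP_n\{(1-T)\xi\}&=nP_n\{(1-T)(1-R)\}\to\textstyle\sum_j(1-c_j)\nu_j,\\
nP_n\{(1-T)\xi^2\}&\le\epsilon_n\,nP_n\{(1-T)|1-R|\}\to0 .
\end{align*}
The second product in $L_n$ therefore tends in probability to $\exp\{\sum_j(1-c_j)\nu_j\}$. Thus $L_n$ is $1+o_P(1)$ times the likelihood ratio of $c$ to the alternative in \eqref{eq:pois}, evaluated at $N$.

\smallskip\noindent\textit{Step 5: pass to the limit.}
Along a further subsequence, $E_{P_n}(\psi_n\mid N=z)$ converges for every count vector $z$, to $\psi^\epsilon(z)$ say. The test $\psi^\epsilon$ does not depend on $c$, and its power in \eqref{eq:pois} is the limiting power of $\psi_n$. By Step 4, Fatou's lemma and \eqref{eq:lev}, its rejection probability at each null vector $c$ is at most $\alpha+C_c'\epsilon^p$. Now let $\epsilon\to0$ along a sequence on which $\psi^\epsilon$ converges pointwise. The limit has level $\alpha$ and the same power, which is therefore at most $\Pi_\GG(\eta)$. The grid was arbitrary.
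\end{proof}

\begin{lemma}[Attainment]\label{lem:att}
Assume (i) and (ii), and let $g_n$ be the density of the treated outcome under $P_n$. Let $\phi_n$ be normalized, let $\chi_n$ be uniformly bounded, and suppose that
\[
\liminf_n\delta^{-1}\Big(\int\phi_nf-\int\chi_ng_n\Big)\ge\eta>0 .
\]
Let $\HH_n$ be the set of laws with propensity score $e$ and $Q\{(1-T)w\phi_n(Y)\}\le Q\{T\chi_n(Y)\}$. Then $\liminf_n\Pow_n(P_n,\HH_n)\ge\Pi(\eta)$.
\end{lemma}
\begin{proof}
Fix $0<\epsilon<\eta/3$, and put $\eta'=\eta-3\epsilon$ and $\lambda=\epsilon^{-1}\log(1/\alpha)$. For $v_0>0$ define
\[
U=(1-T)V1(V\le v_0)-T\chi_n(Y)/\tau+(v_0^{-\gamma}-\eta'-\epsilon)/n .
\]
For large $n$, $\lambda U\ge-1/2$ everywhere. Let $\mathcal E$ be the event $\prod_i(1+\lambda U_i)\ge1/\alpha$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, it occurs whenever $\sum_iU_i-\lambda\sum_iU_i^2\ge\epsilon$. By \eqref{eq:tail}, $\liminf nP_nU\ge2\epsilon$. By \eqref{eq:var} and $n/\tau^2\to0$, $\limsup nP_nU^2\le Kv_0^{1-\gamma}/(1-\gamma)$. The inequalities of Chebyshev and Markov thus let us fix $v_0$ so small that $\liminf P_n^n(\mathcal E)\ge1-\epsilon$.

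Next choose a grid starting at $v_0$, with $v_l$ so large and $\kappa=\max_jv_j/v_{j-1}$ so close to one that
\[
\kappa^{-1}\Big(\sum_jm_j-\eta'\Big)\ge v_0^{-\gamma}-\eta'-\epsilon .
\]
On this grid take a level $\alpha$ test $\psi$ for \eqref{eq:pois} at $\eta'$, with power at least $\Pi(\eta')-\epsilon$. The test $\psi(N)1_{\mathcal E}$ has lower limiting power at least $\Pi(\eta')-2\epsilon$.

To bound its level, let $Q\in\HH_n$ and $c_j=E_QN_j/\nu_j$. Suppose first that $\sum_jm_j(1-c_j)>\eta'$. Then $c$ lies in the closure of the null set of $\psi$, which is bounded. Le Cam's inequality gives $Q^n\psi(N)\le\alpha+C/n$, where $C$ depends only on the grid. In the remaining case, $m_j\le\kappa v_{j-1}\nu_j$ gives
\[
nQ\{(1-T)V1(V>v_0)\}\ge\sum_jv_{j-1}c_j\nu_j\ge\kappa^{-1}\sum_jm_jc_j\ge v_0^{-\gamma}-\eta'-\epsilon .
\]
Together with $Q\in\HH_n$, this implies $QU\le0$, so $Q^n(\mathcal E)\le\alpha$ by Markov's inequality. Multiplying the test by $\alpha/(\alpha+C/n)$ makes its level at most $\alpha$ in both cases. Finally, let $\epsilon\to0$ and use the continuity of $\Pi$.
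\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:env}]
Let $g_n=f(\cdot-h\delta)$ and $s=(hf'/f)_+$, so that $\eta=\|s\|=|h|J_\pm^{1/p}\in(0,\infty)$. The function $\varphi=f^{1/p}$ is locally absolutely continuous, with derivative $\varphi f'/(pf)\in L_p$ on $\{f>0\}$ and zero elsewhere. To see this, differentiate $(f+t)^{1/p}$ and let $t\downarrow0$. Hence $\{\varphi-\varphi(\cdot-h\delta)\}/\delta\to h\varphi'$ in $L_p$. It follows that $r_n/\delta\to s$ in $F$-measure. Also $r_n\varphi\le p\{\varphi-\varphi(\cdot-h\delta)\}_+$, which gives uniform integrability of the $p$-th powers. The convergence thus holds in $L_p(f)$, and so in $L_p(f/\sigma)$. Lemma~\ref{lem:conv} yields the upper bound, including the last sentence of the theorem.

For the lower bound take $\phi_n=\chi_n=\phi$ from \eqref{eq:phi}, so that $\HH\subset\HH_n$. Since $f'\in L_1$ and $\phi$ vanishes where $s=0$,
\[
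\delta^{-1}\int\phi(f-g_n)\to h\int\phi f'=\int(s'/\eta)^{p-1}s\,\frac f\sigma\ge\eta-\epsilon
\]
by H\"older's inequality. Apply Lemma~\ref{lem:att} and let $\epsilon\to0$.
\end{proof}

\subsection{Theorem~\ref{th:q}}
\begin{proof}
Let $h>0$, and write $\theta_n=\theta+h\delta$ for the quantile of the treated outcome. For large $M$, let $s$ be the multiple of $\sigma^\gamma1\{y\le\theta,\sigma\le M\}$ with $\int sf=hf(\theta)$. Choose $\kappa_n\to1$ so that $\delta\kappa_nsf$ has mass $F(\theta_n)-q$. Remove this from $f$, and place the same mass uniformly on $(\theta+1,\theta+2)$. For large $n$ the result is a density $\tilde g_n$ with $q$-th quantile $\theta_n$, and $(1-\tilde g_n/f)_+=\delta\kappa_ns$. Lemma~\ref{lem:conv}, applied to $\tilde g_n$, bounds the limiting power by $\Pi(\|s\|)$. Since $\gamma p-1=\gamma$,
\[
\|s\|^p=h^pf(\theta)^p\Big(\int_{y\le\theta,\ \sigma\le M}\sigma^\gamma f\Big)^{-1/\gamma}.
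\]
Letting $M\to\infty$ proves the upper bound.

The lower bound is trivial if $J_{q,+}=0$. Otherwise fix $0<h'<h$ and put $\theta_n'=\theta+h'\delta$. Under any law in $\HH_q$, either $\Pr(Y_1\le\theta_n'\mid T=1)\ge q$ or $\Pr(Y_0\le\theta_n'\mid T=1)\le q$. We reject when level $\alpha$ tests reject both statements. For the first we use the binomial test on the treated units, whose power tends to one because $\sqrt n\,\delta\to\infty$. For the second we use Lemma~\ref{lem:att} with
\[
\phi_n=\frac{1\{y\le\theta_n'\}}S,\qquad\chi_n=\frac qS,\qquad S=\Big(\int_{-\infty}^\theta\sigma^\gamma f\Big)^{1/(1+\gamma)} .
\]
After dropping finitely many terms, $\phi_n$ is normalized because $\sigma$ is bounded near $\theta$. The lemma applies with $\eta=h'f(\theta)/S=h'J_{q,+}^{1/p}$. Let $h'\uparrow h$. For $h<0$, exchange the two half-lines.

Finally, suppose that $\int\sigma^\gamma f<\infty$. Then (i) gives $\mu(w>t)=O(t^{-\gamma})$. For large fixed $M$ it also gives $\liminf_{t\to\infty}t^\gamma\mu\{w>t,\sigma(Y_0)\le M\}>0$. This contradicts (iii), so one of $J_{q,\pm}$ is zero.
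\end{proof}

\subsection{Theorem~\ref{th:ci}}
\begin{proof}
Given the first half of the sample, each $E_{jkl}(\beta)$ is positive and has mean one, by \eqref{eq:null}. Markov's inequality and a union bound give the coverage.

In case (a), split $I$ into three consecutive intervals of equal $F$-mass. By (i), $w\le(2K)^{1/\gamma}\sigma$ with conditional probability at least $1/2$. An observation is therefore a control with outcome in a given third with probability at least $\rho F(I)/\{6(2K)^{1/\gamma}\sigma_0\}$. If $C$ is large, then with probability at least $1-2e^{-\ell}$ the first half of the sample has such a control in each outer third. Their outcomes span an interval $I'\subset I$ with $F(I')\ge F(I)/3$.

Let $\phi_0=\{r_0/(2K)\}^{1/\gamma}/\sigma_0$ and $\lambda=(1-\gamma)/12$. For large $C$ the hypothesis gives $2/n\le\lambda\phi_0<1$, so some $1\le l\le n$ satisfies $\lambda\phi_0/2<2^{-l}\le\lambda\phi_0$. Apply Lemma~\ref{lem:prod} to the outcomes $Y^b$ in the second half, with $\phi=\lambda^{-1}2^{-l}1_{I'}$. The corresponding product is below $e^\ell$ with conditional probability at most
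\[
\exp\{\ell-n\lambda\rho\,\phi_0r_0F(I)/48\}\le e^{-\ell}.
\]
Hence $P_\beta^n(b\in\hat C)\le3e^{-\ell}\le\alpha$.

In case (b), the set where $r\le1/n$ or $\sigma>n$ contributes at most $(K+1)/n\le\Delta(g)/2$ to $\Delta(g)$. Split its complement according to the $m$ intervals and the dyadic ranges of $r$ and $\sigma$. This gives at most $C'm\ell^2$ intervals, with $C'=C'(K)$, on each of which $r$ and $\sigma$ vary by a factor of at most two. One of them contributes at least $\Delta(g)/(2C'm\ell^2)$. After enlarging the constant in (b), it satisfies the condition just used for (a).
\end{proof}

\section{Calculations for Section~\ref{sec:gamma}}\label{app:ex}

Put $L(y)=(a+k)\int_0^1u^{a+k-1}e^{-yu}du$ for $y>0$. Then
\[
f(y)\propto y^{k-1}L(y),\qquad L(y)\asymp(1+y)^{-(a+k)},\qquad-1\le(\log L)'\le0 .
\]
Given $Y_0=y$, the variable $1/X$ has density $(a+k)u^{a+k-1}e^{-yu}/L(y)$ on $(0,1)$. Take $\sigma=L^{-1/\gamma}$, so that $\sigma\ge1$ and $\sigma(y)\asymp(1+y)^d$. For $t\ge1$,
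\[
\exp\{-y(t\sigma)^{-1/d}\}\le t^\gamma\mu(w>t\sigma\mid y)\le1 .
\]
Since $y\sigma^{-1/d}$ is bounded and $E_\mu(X^{-d}\mid y)\asymp(1+y)^{-d}$, assumptions (i) and (ii) hold. Assumption (iii) holds because $Y_0\to\infty$ in conditional probability as $x\to\infty$.

Let $g=f(\cdot-\beta)$ with $\beta\to0$. For $\beta>0$ we have $r=1$ on $(0,\beta)$ and $r(y)\le k\beta/y$ beyond. Hence $\Delta(g)\lesssim\beta^{\min(k,p)}$ when $k\neq p$. The interval $(0,\beta)$ gives the matching lower bound for $k<p$, and Fatou's lemma gives it for $k>p$. For $\beta<0$ we have $r\le|\beta|$, and Fatou's lemma gives $\Delta(g)\asymp|\beta|^p$. The first row of the table now follows from Theorem~\ref{th:rate}.

Since $0<J_{q,+}<\infty$, the first entry of the second row follows from Theorem~\ref{th:q}. For $\beta<0$, we reach $\HH_q$ by moving $\mu$-mass $q-F(\theta+\beta)\asymp|\beta|$ from above $\theta$ to below $\theta+\beta$, leaving covariates unchanged. This mass is available among units with $X>x_0$, where $x_0\asymp|\beta|^{-1/a}$. By \eqref{eq:id}, the observed law changes by $O(|\beta|x_0^{-d})=O(|\beta|^{1+d/a})$ in total variation. The power is therefore at most $\alpha+o(1)$ when $|\beta|=o(n^{-a/(a+d)})$.

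\end{document}
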